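# One Uncertain Probability Is Enough: Hardness of Multi-Environment POMDPs on Fixed State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-environment POMDP (ME-POMDP) is a finite set of POMDPs for which we seek one policy with the best worst-case reward. Existing hardness results use state spaces that grow with the instance, so they do not isolate the cost of model uncertainty. Indeed, on fixed state, action, and observation spaces, approximate planning takes polynomial time if the model is known or the state is visible.

We show that combining the two kinds of uncertainty is intractable on fixed spaces, even when the environments agree on everything except a single observation probability. First, if this probability lies in a given finite set, approximating the horizon-$H$ value to within $H^{1-\delta}$ is PSPACE-complete for every $\delta\in(0,1]$. Second, near-optimal controllers can require $2^{n-2}$ nodes for $n$ environments. Third, if the probability lies in a given interval, approximating the discounted value is EXPSPACE-complete, whereas this problem is in EXPTIME for arbitrary ME-POMDPs. All three lower bounds also hold under a uniform prior. Finally, we give a quasi-polynomial approximation scheme for blind models on fixed spaces with any number of environments.

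## 1 Introduction

Partially observable Markov decision processes (POMDPs) [1] model an agent that acts without seeing the state. When the model itself is in doubt, for instance because experts propose different probabilities, we obtain a *multi-environment POMDP* (ME-POMDP). Bovy et al. [2] reduce ME-POMDPs to POMDPs with an adversarial initial belief and solve them with a point-based algorithm, AB-HSVI. They identify its growth in running time with the number of environments as their main limitation.

Is this growth inherent? Finite-horizon ME-POMDPs are PSPACE-complete [3], but so are POMDPs [4], and the hard instances store a formula in their state space. To measure the cost of model uncertainty alone, we fix the states, actions, and observations. A single POMDP then has a polynomial-time approximation scheme, and a fully observable model can be solved in polynomial time for any number of environments.

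On fixed spaces, an environment is only a point in a cube of fixed dimension, and it influences the run only through coin flips. One might therefore expect a short summary of the history to suffice for planning. We show that this fails already in dimension one.

**Contributions.** Our results, collected in Table 1, are the following.

1. **Hardness from one uncertain probability.** On fixed spaces, approximate planning is PSPACE-complete when the environments differ in one observation probability (Theorem 1). Near-optimal controllers need exponentially many nodes (Theorem 2), which gives an unconditional exponential lower bound for AB-HSVI.

2. **Intervals versus finite sets.** Replacing the finite set of probabilities by an interval makes discounted approximation EXPSPACE-complete (Theorem 3). This determines the complexity of approximating interval POMDPs under static uncertainty. Unless EXPTIME = EXPSPACE, the problem has no polynomial-time reduction to approximate planning in ME-POMDPs.

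3. **An algorithm for blind models.** Without observations, models on fixed spaces have a quasi-polynomial approximation scheme (Theorem 5).

| Setting (additive error 1) | Model | Complexity |
|---|---|---|
| Fixed spaces, unary horizon | boundedly many environments | polynomial (Prop. 1) |
| | fully observable | polynomial (Prop. 1) |
| | blind | **quasi-polynomial** (Thm. 5) |
| | one probability in a finite set | **PSPACE-complete** (Thm. 1) |
| Discount factor in binary | any ME-POMDP | in EXPTIME (Prop. 1) |
| | one probability in an interval | **EXPSPACE-complete** (Thm. 3) |

*Table 1: The cost of model uncertainty. Bold entries are new.*

## 2 Related Work

The closest results are those of Brice et al. [3] and Bovy et al. [5]. The former prove that finite-horizon ME-POMDPs lie in PSPACE and obtain hardness from the single-environment case. The latter prove PSPACE-hardness for multi-environment versions of several easier POMDP classes, including versions that vary only in their observations. These reductions use state spaces that grow with the input, as do the earlier ones for POMDPs [4, 6] and multi-model MDPs [7]. We keep their idea of checking one hidden constraint. In contrast to them, we cannot name that constraint in the state.

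Robust POMDPs allow continuous uncertainty sets. Under *dynamic* uncertainty, nature may change the model at each step, and a Bellman equation on beliefs applies [8]. Under *static* uncertainty, nature chooses once. The two semantics agree for discounted rectangular robust MDPs [9], but differ under partial observability [10]. Bayes-adaptive POMDPs [11] are the static model with a prior. To our knowledge, EXPSPACE-hardness was not known for either static model, nor was hardness at polynomial accuracy on fixed spaces.

Our construction borrows several tools. We use interactive proofs to obtain a gap, as in [12], and Rabin's automaton [13] to turn typed digits into a biased coin. A quadratic scoring rule [14] enforces the bias. Encoding an input in the length of a tape follows Gottesman and Irani [15]. Our algorithm relies on work on the coin problem for branching programs [16, 17].

## 3 Preliminaries

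We write $[n]=\{1,\dots,n\}$. A POMDP is a tuple $\mathcal M=(S,A,Z,T,O,R,b,\gamma,H)$ as in [2]. Action $a$ in state $s$ earns $R(s,a)\in[0,1]$, leads to $s'\sim T(s,a)$, and produces an observation $z\sim O(s',a)$. A policy $\pi$ maps action-observation histories to action distributions. Its value is $V^\pi_{\mathcal M}=\mathbb E\big[\sum_{t=1}^H\gamma^{t-1}r_t\big]$. The *effective horizon* is $\Lambda=\sum_{t=1}^H\gamma^{t-1}$.

An ME-POMDP consists of $n$ POMDPs with the same $S,A,Z,\gamma,H$. Its value is $\sup_\pi\min_i V^\pi_{\mathcal M_i}$. A *controller* is a policy with finitely many nodes. It draws each action from its current node and updates the node, possibly at random, from the action and the observation. Its initial node may be random.

We use the following published results.

**Fact 1** (IP = PSPACE, with public coins and perfect completeness [18, 19]). *For each language in PSPACE, there are a polynomial $m$ and a polynomial-time predicate $\mathrm{Acc}(w,u_1,d_1,\dots,u_m,d_m)$, where $m=m(|w|)$, with the following property. Let the $u_i$ be independent fair bits, and let a prover choose each bit $d_i$ after seeing $u_1,\dots,u_i$. If $w$ is in the language, some prover always makes $\mathrm{Acc}$ true. Otherwise, every prover does so with probability at most $1/2$.*

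By padding, Fact 1 holds for EXPSPACE with $m$ and the running time bounded by $2^{\mathrm{poly}(|w|)}$.

**Fact 2** ([3, Theorem 1]). *Comparing the value of an ME-POMDP with a unary horizon to a rational threshold is in PSPACE.*

**Fact 3** ([17]; see also [20, Theorem 3.2]). *There is a constant $c$ such that every $f\colon\{\pm1\}^m\to\{0,1\}$, $m\ge2$, computed by an oblivious read-once branching program of width $w$ satisfies $\sum_{|I|=k}|\hat f(I)|\le(c\log m)^{wk}$ for all $k\ge1$.*

**Fact 4** (barycentric spanners [21]). *Given finitely many vectors in $\mathbb Q^m$, we can select at most $m$ of them in polynomial time so that each given vector is a linear combination of the selected ones with coefficients in $[-2,2]$.*

## 4 POMDPs with One Uncertain Probability

We first state the lower bounds and then present the construction behind them.

### 4.1 One-Parameter Families

**Definition 1** (One-parameter family). A *one-parameter family* consists of a set $U\subseteq[0,1]$ and POMDPs $\mathcal M_\lambda$, $\lambda\in U$, that are identical except at one state-action pair $(s^*,a^*)$. There, $O(s^*,a^*)$ gives observation $1$ with probability $\lambda$ and observation $0$ otherwise.

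For finite $U$, this is a multi-observation POMDP in the sense of [2], with a common reward function. For an interval $U$, it is the convex hull of two environments. It is then also a rectangular interval POMDP with static uncertainty.

**Problem 1.** Given a one-parameter family, approximate
$$V^*=\sup_\pi\inf_{\lambda\in U}V^\pi_{\mathcal M_\lambda}\qquad\text{or}\qquad V^{\mathrm{avg}}=\sup_\pi\ \mathbb E_{\lambda\sim\mathrm{Unif}(U)}V^\pi_{\mathcal M_\lambda}.$$

Each of the next three theorems holds for both objectives, with rewards in $\{0,1\}$ and three observations.

**Theorem 1.** *There are fixed finite sets $S,A,Z$ such that the following holds for every $\delta\in(0,1]$. For one-parameter families on these sets with finite $U$, $\gamma=1$, and unary horizon $H$, approximating the value to within $H^{1-\delta}$ is PSPACE-complete. Hardness persists when all probabilities are fractions written in unary.*

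All values lie in $[0,H]$, so the permitted error is nearly as large as the value can be.

**Theorem 2.** *There are fixed finite sets $S,A,Z$ such that the following holds for every $\delta\in(0,1]$ and all large $n$. Some one-parameter family on these sets has $|U|=n$ and $\Lambda=n^{O(1/\delta)}$, and every controller within $\Lambda^{1-\delta}$ of optimal has at least $2^{n-2}$ nodes. The family can be chosen finite-horizon or discounted.*

When AB-HSVI stops with gap $\epsilon$, its $\alpha$-vectors form the nodes of an $\epsilon$-optimal controller [2, Section 5 and Appendix A.5]. On these instances, with $\epsilon\le\Lambda^{1-\delta}$, it therefore cannot stop with fewer than $2^{n-2}$ vectors, whatever search heuristic it uses.

**Theorem 3.** *There are fixed finite sets $S,A,Z$ such that the following holds for every $\delta\in(0,1]$. For one-parameter families on these sets with an interval $U$, $H=\infty$, and all numbers in binary, approximating the value to within $(1-\gamma)^{-(1-\delta)}$ is EXPSPACE-hard. Conversely, the value of any POMDP with static interval-valued probabilities can be approximated in exponential space, to any accuracy given in binary.*

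The proofs are in Appendix A.2. All three use the following intermediate game.

### 4.2 Pair Games

**Definition 2** (Pair game). A *pair game* has a finite alphabet $\Sigma$, a set of *symbols* $X=\{\triangleright,0,1\}\times\Sigma$, and $r$ rules. Rule $t$ has a set $F_t\subseteq X^2$ of forbidden pairs, an offset $o_t\ge1$, and a band $\ell_t\in\{0,1,2\}$. The *shape* of the game is all of this data except the offsets.

In round $k=1,2,\dots$, the player sees an announcement $u_k$ and then chooses a letter $\sigma_k\in\Sigma$. Here $u_1=\triangleright$, and later announcements are independent fair bits. Let $x_k=(u_k,\sigma_k)$. The play *passes checkpoint $(\ell,k)$* if $(x_{k-o_t},x_k)\notin F_t$ for every rule $t$ with $\ell_t=\ell$ and $o_t<k$.

We want the number $\lambda$ to name a checkpoint. The difficulty is that a constant number of states can neither count rounds nor estimate $\lambda$ accurately. We make the agent do both.

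The agent must supply coins whose bias identifies the current round, and a scoring rule penalizes any other bias. On rare occasions, the model secretly replaces these coins by $\lambda$-coins. If the biases differ, the agent can notice the swap and end the run at no loss. If they agree, the swap is invisible. An unnoticed swap thus tells the model that the current round is the one named by $\lambda$, while telling the agent almost nothing. Two unnoticed swaps check a pair of symbols.

### 4.3 Simulating Pair Games

Given a pair game and an integer $N$, set
$$\eta=\tfrac1{2N},\quad \kappa=\tfrac1{4rN},\quad \rho=\tfrac1{100N},\quad \beta=N^{-20},\quad p=\tau=N^{-12},$$
$$c_k=\tfrac12(1-\eta)^{k-1},\qquad \lambda_{\ell,k}=\tfrac13(\ell+c_k).$$
Let $q_t\in[0,1]$ be a multiple of $\tau$ within $\tau$ of $(1-\eta)^{o_t}$.

**States.** The states $\mathsf{win}$ and $\mathsf{lose}$ are absorbing, and the run *ends* when it enters one of them. The reward is $1$ in $\mathsf{win}$ and $0$ elsewhere. Two further states, $s^*$ and $v^*$, store nothing. Every other state is *ordinary* and stores:

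- the position within a round, the current symbol, and the last observation;
- two clock bits $y_1,y_2$ and two register bits $\xi_1,\xi_2$;
- a mode in $\{\mathsf{clean}\}\cup([r]\times X)$.

Initially, the mode is $\mathsf{clean}$ and the clock bits are independent and fair.

**Rounds.** A round begins with an announcement, as in the pair game, after which the agent plays a letter. Then come $r$ *exit slots* followed by $r$ *entry slots*, one of each kind per rule. Finally, each clock bit is independently set to $0$ with probability $\eta$.

The *label* of a slot consists of its kind, its rule, and the symbol of its round. For a slot of rule $t$, define
$$\varphi(y)=\tfrac13(\ell_t+y)\ \text{ in an exit slot},\qquad \varphi(y)=\tfrac13(\ell_t+q_ty)\ \text{ in an entry slot}.$$

**Slots.** Each slot has four stages.

1. *Activation.* The registers are set to $0$, and an activation coin succeeds with probability $p$. On success, the state becomes $s^*$ in either of two cases:
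   - this is an entry slot and the mode is $\mathsf{clean}$;
   - this is the exit slot of rule $t$, the mode is $(t,x)$, and $(x,x')\in F_t$ for the current symbol $x'$.

   We then call the slot *active*.

2. *Sampling.* The agent repeatedly plays a binary digit or the action $a^*=\mathsf{sample}$. In an ordinary state, a digit overwrites each register independently with probability $1/2$. In $s^*$, it has no effect. The action $\mathsf{sample}$ closes the slot with probability $\beta$ and otherwise shows a bit. In an ordinary state, this bit is $\xi_1$, and both registers then return to $0$. In $s^*$, the state stays $s^*$ and the bit is $1$ with probability $\lambda$.

3. *Audit.* When the slot closes, an audit coin succeeds with probability $\kappa$. On success, the run ends. In an ordinary state with mode $\mathsf{clean}$, it ends in $\mathsf{win}$ with probability
$$\tfrac12-\tfrac12\big(\xi_1-\varphi(y_1)\big)\big(\xi_2-\varphi(y_2)\big).\tag{1}$$
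We call this a *clean audit*. In any other state, the run ends in $\mathsf{win}$ with probability $1/2$.

4. *Verdict.* If there is no audit, $s^*$ becomes $v^*$. The agent now plays $\mathsf{accuse}$, or plays $\mathsf{pass}$ together with a label. In an ordinary state, passing with the true label continues the round, and anything else leads to $\mathsf{lose}$. In $v^*$, there are three cases:
   - accusing ends the run, in $\mathsf{win}$ with probability $1/2$;
   - passing with an exit label leads to $\mathsf{lose}$;
   - passing with the entry label of rule $t$ and symbol $x$ resumes the round after that slot, in mode $(t,x)$ and with clock bits $0$.

Any action not listed for the current stage leads to $\mathsf{lose}$. All observations other than announced and sampled bits are $\square$, so $Z=\{0,1,\square\}$. The first announcement is known and need not be observed.

The label lets the model recover the context that it forgets in $s^*$. This is why $\lambda$ needs to occur only in $O(s^*,a^*)$. The sets $S$ and $A$ depend only on the shape. All other probabilities have denominators $N^{O(1)}$. For offsets at most $N$, they are computable in time polynomial in $\log N$, using repeated squaring with rounding for $q_t$.

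Let $C\subseteq\{0,1,2\}\times[N]$. We call a finite set or interval $U$ *faithful to $C$* if:

- every $(\ell,k)$ with $k\ge1$ and $\lambda_{\ell,k}$ within $2\rho$ of a point of $U$ belongs to $C$;
- for every $(\ell,k)\in C$, a uniform point of $U$ is within $\tau$ of $\lambda_{\ell,k}$ with probability at least $\tau$.

**Theorem 4.** *Fix a shape and let $N$ be sufficiently large. Let $U$ be faithful to $C$, let $\Lambda\ge N^{61}$, and put $g=N^{-38}$.*

*(a) If some strategy always passes all checkpoints in $C$, then some policy has value at least $\Lambda(\frac12-\frac g2)$ for every $\lambda\in U$.*

*(b) Every policy $\pi$ induces a randomized strategy $\varsigma_\pi$. If the average value of $\pi$ over $U$ is at least $\Lambda(\frac12-g)$, then $\varsigma_\pi$ passes all checkpoints in $C$ with probability at least $3/4$.*

The proof is in Appendix A.1. No way of ending the run is worth more than $1/2$ in expectation, so losses cannot offset each other. A good policy must therefore supply nearly correct coins and almost never accuse falsely. It then cannot detect the two swaps that match $\lambda$.

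## 5 Algorithms for Restricted Models

Theorem 1 uses many environments, a hidden state, and observations. The first two are necessary by standard arguments, namely belief grids [22] and transition counts [23].

**Proposition 1.** *(a) The value of any ME-POMDP with horizon $H$ can be approximated to within $\epsilon\in(0,1]$ in time $\mathrm{poly}(\text{input})\cdot(2H/\epsilon)^{O(n|S|)}$. (b) For fixed $S$ and $A$, the value of a fully observable ME-POMDP is computable in time $\mathrm{poly}(\text{input},H)$.*

After truncating the horizon, part (a) places discounted approximation in EXPTIME. Its proof also applies to the robust Bellman equation of [8], in which $\lambda$ is chosen from an interval anew at each step. Thus static uncertainty is strictly harder than dynamic uncertainty, unless EXPTIME = EXPSPACE.

The next result shows that observations are necessary too, unless PSPACE has quasi-polynomial-time algorithms.

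**Theorem 5.** *Fix $S$ and $A$. For ME-POMDPs with $|Z|=1$ and horizon $H$, we can compute an $\epsilon$-optimal mixed policy in time $\mathrm{poly}(\text{input})\cdot\exp\big(\log^{O(1)}(2H/\epsilon)\big)$. The environments may differ arbitrarily in transitions, rewards, and initial beliefs.*

The proof, in Appendix A.3, selects polylogarithmically many environments that approximately determine the behavior of every action sequence in all the others.

## 6 Conclusion

We showed that one unknown probability in a POMDP of constant size makes approximate planning as hard as in general POMDPs. With an interval and a binary discount factor, the problem becomes EXPSPACE-complete. The exponential dependence of AB-HSVI on the number of environments is unavoidable. Small spaces, few uncertain parameters, and known transitions do not suffice for tractability, even together.

**Limitations.** Our constants and exponents are large, and we have not tried to minimize the fixed spaces. The lower bounds cover errors up to $\Lambda^{1-\delta}$. We do not settle the complexity on fixed spaces for error $\epsilon\Lambda$ with constant $\epsilon$.

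## A Complete Proofs

### A.1 Proof of Theorem 4

Constants in $O(\cdot)$ depend only on the shape. We let the process run without a horizon, extending policies arbitrarily. We number the slots $j=1,2,\dots$ and draw all their activation and audit coins in advance.

The *target* of slot $j$ in round $k$ is the number $\mu_j=\varphi(c_k)$. We use two properties of these numbers.

- **(P1)** In round $k$, the exit slot of rule $t$ has target $\lambda_{\ell_t,k}$. The entry slot of rule $t$ has a target within $\tau$ of $\lambda_{\ell_t,k+o_t}$.
- **(P2)** For $k\le N$, the point $\lambda_{\ell,k}$ lies in $[\frac1{12},\frac56]$. Its distance from every other $\lambda_{\ell',k'}$, $k'\ge1$, is at least $\frac1{24N}>4\rho$.

Property (P1) holds by the choice of $q_t$. For (P2), note that $c_k\ge1/4$ for $k\le N$, so the gaps next to $c_k$ are at least $\eta/4$. Points in different bands are at least $1/6$ apart.

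**The loss.** Consider a $\mathsf{sample}$ action in slot $j$. Let $d_m,\dots,d_1$ be the digits played since the previous $\mathsf{sample}$ or the start of the slot, with $d_1$ played last. Define
$$\theta=\sum_{i}d_i2^{-i},\qquad \Delta=\theta-\mu_j .$$

Suppose the mode is $\mathsf{clean}$. The coins that determine the current registers and clock bits have influenced neither an observation nor the mode. Given the history, the four bits are therefore independent, with means $\theta,\theta,c_k,c_k$. Since $\varphi$ is affine, (1) has conditional expectation $(1-\Delta^2)/2$.

Call a run *forfeited* if it never ends, or if it enters $\mathsf{lose}$ other than through an audit or an accusation in $v^*$. A run that is not forfeited ends with a clean audit or a fair coin. Hence the *loss* of a policy satisfies
$$L_\lambda(\pi):=\tfrac12-\Pr[\text{reach }\mathsf{win}]=\tfrac12\Pr[\text{forfeit}]+\tfrac12\,\mathbb E\big[\Delta^2\,\mathbf 1_{\text{clean audit}}\big],\tag{2}$$
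where $\Delta$ refers to the audited action. Both terms are nonnegative.

**Lemma 1.** *Under the hypothesis of Theorem 4(a), one policy has loss $O(N^{-39})$ for every $\lambda\in U$, and its runs end after $O(N^{22})$ steps in expectation.*

*Proof.* The policy plays the letters of the given strategy. Before each $\mathsf{sample}$ in slot $j$, it plays the first $N$ binary digits of $\mu_j$, least significant first. Thus $|\Delta|\le2^{-N}$. Let $K=N^3$. The policy accuses exactly when the slot has shown at least $K$ bits and the mean of the first $K$ differs from $\theta$ by more than $\rho/2$. Otherwise, it passes with the true label.

The expected number of slots is at most $1/\kappa$, and each takes $O(N/\beta)$ steps in expectation. This gives the bound on the duration.

The second term of (2) is at most $4^{-N}$. By Hoeffding's inequality, the probability of ever accusing in an inactive slot is at most $2\kappa^{-1}e^{-K\rho^2/2}=e^{-\Omega(N)}$.

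The only other way to forfeit is to pass in an active exit slot $j_2$. This requires an earlier pass in an active entry slot $j_1$ of the same rule $t$. Let $k_1<k_2$ be the rounds of these slots. By the activation rule, $(x_{k_1},x_{k_2})\in F_t$.

We claim that one of the two targets is more than $\rho$ from $\lambda$. Otherwise, by (P1), both $\lambda_{\ell_t,k_1+o_t}$ and $\lambda_{\ell_t,k_2}$ are within $2\rho$ of $\lambda$. Faithfulness gives $(\ell_t,k_2)\in C$, and (P2) gives $k_2=k_1+o_t$. The play would then fail a checkpoint in $C$, a contradiction.

In an active slot whose target is more than $\rho$ from $\lambda$, we have $|\theta-\lambda|>3\rho/4$. The policy passes only if fewer than $K$ bits appear or the mean of the first $K$ deviates from $\lambda$ by at least $\rho/4$. This has probability at most
$$K\beta+2e^{-K\rho^2/8}=O(N^{-17}).$$
The event depends only on the closing coins and $\lambda$-coins of that slot, which are independent of all activation and audit coins.

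Targets depend only on slot numbers, so we may sum over the pairs $j_1<j_2$ with such a target. Both activation coins must succeed, and the first $j_2-1$ audit coins must fail. The total probability is at most
$$O(N^{-17})\sum_{j_1<j_2}p^2(1-\kappa)^{j_2-1}\le O(N^{-17})\,p^2\kappa^{-2}=O(N^{-39}).\qquad\square$$

**The induced strategy.** Fix a policy $\pi$. Let $Q$ be the law of its run when all activation and audit coins fail. This law does not depend on $\lambda$. Under $Q$, the agent *quits* if, during the first $N$ rounds, it enters $\mathsf{lose}$ or stays in one slot forever. It enters $\mathsf{lose}$ only by accusing, passing with a false label, or playing an unlisted action. Quitting is therefore determined by the history.

The strategy $\varsigma_\pi$ simulates $Q$ with private randomness, feeds it the actual announcements, and copies its letters. If the simulation produces no further letters, the strategy plays a fixed letter.

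**Lemma 2.** *Let $k\le N$. If $L_\lambda(\pi)\le N^{-26}$ for some $\lambda$ within $\tau$ of $\lambda_{\ell,k}$, then $\varsigma_\pi$ fails checkpoint $(\ell,k)$ with probability $O(N^{-2})$.*

*Proof.* Write $L=L_\lambda(\pi)$. The first $N$ rounds contain $J=2rN$ slots, and below we condition only on the coins of these slots. Both $(1-p)^J$ and $(1-\kappa)^J$ are at least $1/2$.

*Quitting is rare.* With probability at least $1/4$, all activation and audit coins fail. The first $N$ rounds then follow $Q$, and quitting forfeits the run. By (2),
$$Q[\text{quit}]\le8L.\tag{3}$$

*The supplied coins are accurate.* Let $D$ be the $Q$-expectation of the sum of $\Delta^2$ over all $\mathsf{sample}$ actions in the first $N$ rounds. For $j\le J$, consider the event that all activation coins fail and the first successful audit coin is that of slot $j$. These events are disjoint, and each has probability at least $\kappa/4$.

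On the $j$-th event, the run follows $Q$ until slot $j$ closes, at which point a clean audit occurs. Each $\mathsf{sample}$ closes its slot with probability $\beta$, independently of the past. Summing over $j$, (2) gives $L\ge\frac12\cdot\frac\kappa4\cdot\beta D$. Hence
$$D\le\frac{8L}{\kappa\beta}=O(N^{-5}).\tag{4}$$

*Violations are rare after matching swaps.* Fix a rule $t$ with $\ell_t=\ell$ and $o_t<k$. Let $j_1$ be its entry slot in round $k-o_t$, and let $j_2$ be its exit slot in round $k$. Let $E_t$ be the set of histories in which the agent passes slot $j_2$ without having quit and $(x_{k-o_t},x_k)\in F_t$.

Let $Q_t$ be the law of the run given that all audit coins fail and exactly the activation coins of $j_1$ and $j_2$ succeed. This condition has probability at least $p^2/4$. Under $Q_t$, a history in $E_t$ activates and passes both slots, so the run is forfeited. By (2),
$$Q_t[E_t]\le8L/p^2\le8N^{-2}.\tag{5}$$

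*Matching swaps are invisible.* Stop the history at the verdict of slot $j_2$ or at the first quitting action, whichever comes first. Until then, $Q$ and $Q_t$ have the same conditional law at every step, except for bits shown in slots $j_1$ and $j_2$. Such a bit has mean $\theta$ under $Q$, and mean $\lambda$ or $\theta$ under $Q_t$.

By (P1), both targets are within $2\tau$ of $\lambda$. By (P2), $\lambda(1-\lambda)\ge1/16$. Therefore
$$\mathrm{KL}\big(\mathrm{Ber}(\theta)\,\|\,\mathrm{Ber}(\lambda)\big)\le\frac{(\theta-\lambda)^2}{\lambda(1-\lambda)}\le32\Delta^2+128\tau^2 .$$
The two slots contain at most $2/\beta$ $\mathsf{sample}$ actions in expectation. By the chain rule and (4), the laws of the stopped histories satisfy
$$\mathrm{KL}(Q\,\|\,Q_t)\le32D+256\tau^2/\beta=O(N^{-4}).$$
Pinsker's inequality and (5) now give $Q[E_t]=O(N^{-2})$.

The strategy fails $(\ell,k)$ only if the simulation quits or one of at most $r$ events $E_t$ occurs. Together with (3), this proves the lemma. $\square$

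**Proof of Theorem 4.** A run that reaches $\mathsf{win}$ after $d$ steps earns between $\Lambda-d$ and $\Lambda$. All other runs earn $0$.

For (a), the policy of Lemma 1 has value at least $\Lambda(\frac12-O(N^{-39}))-O(N^{22})$. Since $\Lambda\ge N^{61}$, this is at least $\Lambda(\frac12-\frac g2)$ for large $N$.

For (b), the average loss over $U$ is at most $g$. Losses are nonnegative and $U$ is faithful. Hence, for each $(\ell,k)\in C$, some $\lambda$ within $\tau$ of $\lambda_{\ell,k}$ has loss at most $g/\tau=N^{-26}$. Lemma 2 and a union bound over at most $3N$ checkpoints bound the failure probability by $O(1/N)\le1/4$. $\square$

### A.2 Proofs of Theorems 1–3

Throughout, we take $\Lambda=N^{\lceil61/\delta\rceil}$, realized by $(H,\gamma)=(\Lambda,1)$ or by $(H,\gamma)=(\infty,1-1/\Lambda)$. For large $N$,
$$2\Lambda^{1-\delta}<g\Lambda/2.\tag{6}$$

By (P2), the following two choices of $U$ are faithful.

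- For any nonempty $C$, the finite set $U_C$ obtained by rounding each $\lambda_{\ell,k}$, $(\ell,k)\in C$, to the nearest multiple of $\tau$.
- For $C=\{0\}\times[N]$, the interval $[\lambda_-,\frac16]$, for any $\lambda_-\in[\lambda_{0,N}-\tau,\lambda_{0,N}]$.

**Proof of Theorem 2.** Take $\Sigma=\{0,1\}$, $N=2n+1$, and one rule with band $0$ and offset $n$. The rule forbids $(x,x')$ when the letter of $x'$ differs from the announcement of $x$. Let $C=\{0\}\times\{n+2,\dots,2n+1\}$ and $U=U_C$. Passing $C$ means repeating $u_2,\dots,u_{n+1}$, which a strategy can always do.

Let $\pi$ be a controller with $m$ nodes that is within $\Lambda^{1-\delta}$ of optimal, for either objective. By Theorem 4(a) and (6), its average value is at least $\Lambda(\frac12-g)$. By Theorem 4(b), $\varsigma_\pi$ repeats all $n$ bits with probability at least $3/4$.

In the simulation, let $Y$ consist of $u_{n+2}$ and the node just after that announcement. Let $Y=\bot$ if the controller has already quit. Given $Y$, the later letters are independent of $u_2,\dots,u_{n+1}$. Since $Y$ takes at most $2m+1$ values, the letters are all correct with probability at most $(2m+1)2^{-n}$. Hence $m\ge2^{n-2}$. $\square$

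**Computations as pair games.** Fix a deterministic one-tape machine. It starts on a tape of $W\ge3$ cells: a left marker carrying the head, $W-2$ *data cells*, and a right marker. Each data cell holds three bits $(u,d,e)$. The machine never overwrites or moves past a marker, and a halted configuration repeats forever.

Write its configurations one after another as a sequence of cells $z_1,z_2,\dots$, and let $z_{-1}$ and $z_0$ be blank. The usual local rule $f$ of the machine gives
$$z_k=f(z_{k-W-1},z_{k-W},z_{k-W+1})\qquad(k>W).\tag{7}$$
This also holds at the boundaries between configurations. A neighbor matters only when the head moves in from it, which never happens across a marker.

A letter consists of a flag and three cells, intended to be $(z_{k-2},z_{k-1},z_k)$. We call the third cell its *new cell*. We define four rules by stating which pairs $(x,x')$ they allow.

1. *Band 0, offset 1.* All of the following hold.
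   - The last two cells of $x$ are the first two cells of $x'$.
   - The new cell of $x'$ does not carry a rejecting head.
   - If $x$ has announcement $\triangleright$, its cells are two blanks and the initial left marker with the head.
   - If $x$ has announcement $u\ne\triangleright$ and $x'$ is flagged, then $x$ is flagged and its new cell is a data cell with first bit $u$.
2. *Band 0, offset $W-1$.* If $x$ has announcement $\triangleright$, then $x'$ is flagged and its new cell is the right marker. Otherwise, the new cell of $x'$ is $f$ applied to the cells of $x$.
3. *Band 1, offset 1.* The new cell of $x'$ is a data cell with $e=0$.
4. *Band 2, offset 1.* The new cell of $x'$ is a data cell with $e=1$.

The shape depends only on the machine. Suppose the machine accepts or rejects within $W^3$ steps, and put $N=W(W^3+1)$.

**Lemma 3.** *If a play passes $\{0\}\times[N]$, then its new cells in rounds $2,\dots,W-1$ are data cells that carry the announced bits, and the machine accepts this tape. Conversely, given any rule for choosing the bits $d,e$ online, some strategy writes these data cells and passes $\{0\}\times[N]$ whenever the machine accepts.*

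*Proof.* Rule 2 at round $W$ forces a flagged right marker. Rule 1 at rounds $W,W-1,\dots,3$ then forces the data cells, and at round $2$ it forces the first letter. Rule 1 also makes all triples consistent, so rule 2 enforces (7). The new cells thus list the first $W^3+1$ configurations. By rule 1, none of them is rejecting.

For the converse, write the true triples and flag exactly rounds $2,\dots,W$. By (7), each new cell after round $W$ is determined by earlier cells. $\square$

**Proof of Theorem 1.** Apply Fact 1 to a PSPACE-complete language. Our machine reads a word $w$ from the $e$-bits, which spell $0\cdots01w$. It then evaluates $\mathrm{Acc}$ on the first $m(|w|)$ pairs $(u,d)$. If $W$ is a sufficiently large polynomial in $|w|$, this fits in $W$ cells and $W^3$ steps.

Given $w$, let $C$ contain $\{0\}\times[N]$ and the checkpoints $(1+e_k,k)$ for $2\le k<W$, where $e_k$ is the intended $e$-bit of cell $k$. Take $U=U_C$.

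If $w$ is in the language, the perfect prover and Lemma 3 give a strategy that always passes $C$. By Theorem 4(a),
$$V^{\mathrm{avg}}\ge V^*\ge\Lambda(\tfrac12-\tfrac g2).$$
Otherwise, the $d$-bits of any strategy define a prover. Rules 3 and 4 force the intended $e$-bits, so by Lemma 3 and Fact 1 the strategy passes $C$ with probability at most $1/2$. By Theorem 4(b),
$$V^*\le V^{\mathrm{avg}}\le\Lambda(\tfrac12-g).$$
By (6), an approximation to within $\Lambda^{1-\delta}$ separates the two cases. The horizon, $|U|$, and all denominators are polynomial in $|w|$.

Membership follows from Fact 2. For $V^{\mathrm{avg}}$, we apply it to the single POMDP that first draws $\lambda$. $\square$

**Proof of Theorem 3.** Apply the padded form of Fact 1 to an EXPSPACE-complete language. Given $w$, let $W=2^j\nu$, where $\nu$ has binary expansion $1w1$. Our machine ignores the $e$-bits. It counts its cells, recovers $w$ from the odd part of $W$, and evaluates $\mathrm{Acc}$. If $j$ is a sufficiently large polynomial in $|w|$, this fits in $W$ cells and $W^3$ steps.

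Take $C=\{0\}\times[N]$ and the faithful interval $U=[\lambda_-,\frac16]$. Since $\log N$ is polynomial in $|w|$, we can write the model, $\lambda_-$, and $\gamma$ in binary in polynomial time. The two cases are separated exactly as in the proof of Theorem 1.

For membership, truncate at $H=\lceil\Lambda\ln(4\Lambda/\epsilon)\rceil$, which changes values by at most $\epsilon/4$. Changing each transition and observation distribution by $\zeta$ in total variation changes the value of any policy by at most $2H^2\zeta$. We may therefore replace the admissible models by a net with $\zeta=\epsilon/(8H^2)$. For $V^{\mathrm{avg}}$, we use the midpoints of equal subintervals of $U$.

The net has exponential size, and $H$ is exponential. We simulate the discount factor with a stopping state and apply Fact 2, with binary search, to the resulting exponentially large instance. $\square$

### A.3 Proofs from Section 5

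**Proof of Proposition 1.** (a) Let $V_t$ be the optimal $t$-step value function of the POMDP on $S\times[n]$ that stores the environment in its state. By the minimax theorem, the robust value is the minimum of $V_H$ over the initial beliefs given by priors on $[n]$; see [2].

Extend $V_t$ homogeneously to nonnegative vectors. Induction on the Bellman equation shows that $V_t$ is $t$-Lipschitz in the $\ell_1$ norm. Run backward induction on a belief grid of $\ell_1$-mesh $\epsilon/(H(H+2))$, and minimize over a grid of priors with the same mesh. There are at most $H+2$ roundings, each costing at most $\epsilon/(H+2)$. The grids have $(2H/\epsilon)^{O(n|S|)}$ points.

For dynamic uncertainty, each backup also minimizes over $\lambda$. This preserves the Lipschitz bound. The minimized expression is $2H$-Lipschitz in $\lambda$, so a grid over $\lambda$ suffices.

(b) Summarize a history by its first action-observation pair, its last state, and its transition counts. There are $H^{O(|S|^2|A|)}$ summaries. In each environment, the probability of the observations given the actions depends only on the summary.

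The *weight* of a history followed by an action is the product of the policy's action probabilities along it. Sum these weights over histories with the same summary, separately for each final action. The sums satisfy linear flow constraints, and the value in each environment is linear in them. Conversely, normalizing any nonnegative solution of the flow constraints gives a policy with these sums. The robust value is therefore the optimum of a linear program of polynomial size. $\square$

**Proof of Theorem 5.** Constants depend only on $S$ and $A$, and "polylogarithmic" refers to $2H/\epsilon$. It suffices to achieve error $O(\epsilon)$.

A deterministic policy is a word $\sigma$ over $A$. Let $P_\sigma(T)$ be its transition matrix under $T$, and define
$$\Phi_\sigma(T)(s,s',a)=\sum_{t:\ \sigma_t=a}\gamma^{t-1}P_{\sigma_1\cdots\sigma_{t-1}}(T)(s,s').$$
The value of $\sigma$ in environment $i$ is $\sum_{s,s',a}b_i(s)\,\Phi_\sigma(T_i)(s,s',a)\,R_i(s',a)$.

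*Grouping the environments.* Mix each $T_i$ with the uniform transition function, giving the latter weight $\epsilon/H^2$. This changes values by at most $\epsilon$ and makes all entries at least $\epsilon/(H^2|S|)$. Put $d=|S|^2|A|$ and $B=\max\{1,(c\log(2dH))^{|S|2^d}\}$, with $c$ from Fact 3. Partition the environments into polylogarithmically many groups, so that within a group corresponding entries agree up to a factor $1+1/(2B|S|)$.

*Approximating by polynomials.* Fix a member $T_0$ of a group. For each $(s,a)$, let $\bar s$ be a most likely successor under $T_0$. For $e=(s,a,s')$ with $s'\ne\bar s$, let $E_e$ be the perturbation of row $(s,a)$ that moves mass $T_0(s,a)(s')/|S|$ from $\bar s$ to $s'$. Each member of the group has the form
$$T=T_0+\sum_e\zeta_eE_e,\qquad |\zeta_e|\le\frac1{2B}.$$

Since $T_0(s,a)(\bar s)\ge1/|S|$, the function $T_0+\sum_e\chi_eE_e$ is a transition function for all signs $\chi_e\in\{\pm1\}$. We can thus simulate a step of $T$ by drawing fresh independent signs with means $\zeta_e$ and applying this function.

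Fix a word $\sigma$ of length at most $H$, an initial state, and all randomness other than the signs. Whether the run ends in a given state is then computed by an oblivious read-once branching program of width $|S|2^d$ on at most $dH$ signs. Apply Fact 3 and average over the fixed randomness. Each entry of $P_\sigma(T)$ is a polynomial in $\zeta$ whose degree-$k$ coefficients have absolute sum at most $B^k$. Truncating at degree $D$ changes it by at most $2^{-D}$. Hence, throughout the group, each entry of $\Phi_\sigma(T)$ is within $H2^{-D}$ of a polynomial of degree $D$ in $\zeta$.

*Selecting environments.* Let $m=(D+1)^d$. In each group, apply Fact 4 to the vectors of monomials of degree at most $D$ in $\zeta$. For each environment $i$ we obtain coefficients $|\alpha_{ij}|\le2$, independent of $\sigma$, such that
$$\Big\|\Phi_\sigma(T_i)-\sum_j\alpha_{ij}\Phi_\sigma(T_j)\Big\|_\infty\le(2m+1)H2^{-D}.$$
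Here $j$ ranges over the at most $m$ selected members of the group. Some $D=O(\log(2H/\epsilon))$ makes the right side at most $\epsilon$. The total number of selected environments is then polylogarithmic. If the arrays $\Phi$ of two words agree to within $\epsilon/m$ on all selected environments, their values agree to within $O(\epsilon)$ in every environment.

*Enumerating words.* Put $\epsilon'=\epsilon/(2m|S|H^2)$. Starting from the empty word, repeat the following $H$ times. Extend every kept word by every action. Round the arrays $P_\sigma(T_j)$ and $\Phi_\sigma(T_j)$ of all selected environments down to multiples of $\epsilon'$, and keep one word for each outcome. The number of kept words is $\exp(\log^{O(1)}(2H/\epsilon))$.

We have $\Phi_{\sigma\sigma'}=\Phi_\sigma+\gamma^{|\sigma|}P_\sigma\Phi_{\sigma'}$. Replacing a prefix by its kept representative therefore changes the final arrays $\Phi$ of the selected environments by at most $2|S|H\epsilon'$. After $H$ replacements, the total change is at most $\epsilon/m$. So every word of length $H$ is matched to within $O(\epsilon)$, in all environments simultaneously, by a kept word. The same holds for mixtures of words.

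Finally, the linear program of [2, Section 5.1], applied to the value vectors of the kept words, returns their best mixture. This mixture is $O(\epsilon)$-optimal. $\square$
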